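# On the Price of Forgetting in Caching for Large Model Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache for a large model should hold the queries that are both frequent and expensive. Zhu et al. (2023) showed that the Least Expected Cost (LEC) rule learns such a cache with regret of order $\sqrt T$, although costs are random and are seen only on misses. Their algorithm and its successors keep statistics for every query ever received. We ask how far this table can be reduced. We allow a cache of size $L$ to recognize only $g$ uncached queries at a time (its *ghost entries*), while remembering any amount of anonymous data.

Up to logarithmic factors, the minimax regret is $L\sqrt{T/g}$ for $1\le g\le L$. Thus about $L$ ghost entries are necessary and sufficient for the best possible rate $\sqrt{LT}$, whatever the number of distinct queries. Removing the last ghost entry changes the exponent: for $g=0$ the minimax regret is $LT^{2/3}$, once $T$ exceeds a fixed power of $L$. This lower bound covers every policy that forgets evicted queries, including Greedy Dual Size with Frequency (GDSF) in its original form. Learning a near-optimal cache takes about $L$ rounds with $L$ ghost entries, $L^2$ rounds with one, and $L^3$ rounds with none.

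## 1 Introduction

Serving a stored response is much cheaper than running a large language model (LLM) again. Zhu et al. (2023) turned the choice of what to store into a learning problem. Queries are drawn from an unknown distribution on a set $\mathcal Q$, and each miss has a random cost with unknown mean. Their version of LEC has regret $\tilde O(L^2|\mathcal Q|\sqrt T)$, and they proved a lower bound of order $\sqrt T$. Liu et al. (2025a) improved the upper bound to $\tilde O(\sqrt{|\mathcal Q|T})$.

These algorithms use a table indexed by $\mathcal Q$. Under long-tailed traffic, almost all of this table describes queries that will never be cached. Many standard replacement policies remember far less. Some forget an item when they evict it. Others keep a *ghost list*, which holds the keys of a limited number of uncached items.

In this paper we determine what this forgetting costs. Three features of the problem shape the answer.

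- **Costs are visible only outside the cache.** A cached query reveals its frequency, but yields no new cost samples. To average the costs of one query, a policy must recognize it while it is uncached.
- **Cached queries can be measured by subtraction.** Caching a query lowers the average cost per round by that query's contribution. Learning is therefore possible without ghost entries, but each measurement carries the noise of all the traffic.
- **Subtraction measures groups.** A policy can test many candidates at once and discard them adaptively. A sharp lower bound must show that such group testing does not help.

The table summarizes our results. It omits logarithmic factors, treats the range of the costs as fixed, and caps every regret at $T$.

| Ghost entries | Minimax regret | Rounds until the average regret is a small constant |
|---|---|---|
| $g\ge L$ | $\sqrt{LT}$ | $L$ |
| $1\le g\le L$ | $L\sqrt{T/g}$ | $L^2/g$ |
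| $g=0$ | $LT^{2/3}$ (lower bound for $T\ge L^{30}$) | $L^3$ |

Section 2 defines the model. Section 3 treats policies with ghost entries, and Section 4 treats policies without them. Each of these two sections gives an algorithm and then a lower bound. The proofs are in the appendix.

### 1.1 Related work

**Learning to cache.** The model, and the idea of ranking queries by lower confidence bounds, are due to Zhu et al. (2023), who build on the LEC rule of Bahn (2005). Liu et al. (2025a, 2025b) obtain regret $\tilde O(\sqrt{|\mathcal Q|T})$ for exact and semantic caching, and Yang et al. (2025) treat queries of different sizes. All of them keep statistics for every query seen. Our Theorem 1 replaces $|\mathcal Q|$ by $L$ in both the regret and the table size for exact caching. The rate $\sqrt{LT}$ is familiar from adversarial caching with unit costs (Bhattacharjee et al., 2020).

The closest study of metadata that we know is by Bura et al. (2021). For unit costs, they show that a bank of counters that grows with time gives bounded gap-dependent regret, while counting in a fixed window gives linear regret. With unit costs, hits reveal the value of a cached item, so the obstacle studied here is absent.

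**Ghost lists.** The policies 2Q (Johnson and Shasha, 1994) and ARC (Megiddo and Modha, 2003) use ghost lists whose length is proportional to the cache size. GDSF (Cherkasova, 1998) restarts an item's count after eviction and has no ghost list. We know of no earlier regret lower bound, for unknown costs, in terms of the length of this list.

**Learning with limited memory.** Counting stored identities rather than bits follows the arm-memory model for streaming bandits (Assadi and Wang, 2020). There, regret of order $T^{2/3}$ results from allowing only one pass over the arms, and more passes remove it (Maiti et al., 2021; Agarwal et al., 2022). In our problem queries return without limit, and the same exponent has a different cause. Srinivas et al. (2022) prove a square-root trade-off between regret and bits of memory for the experts problem. Bounds on bits do not apply here, since our policies may store their entire history of observations.

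## 2 Formulation

### 2.1 Caching with random costs

We use the online model of Zhu et al. (2023). In round $t$, a query $q_t$ is drawn independently from a distribution $P$ on a finite set $\mathcal Q$ with $|\mathcal Q|\ge L$. The cache $\mathcal L_t$ holds at most $L$ queries and is initially empty. A hit costs nothing. A miss incurs and reveals a fresh sample of a cost $C(q_t)\in[B_1,B_2]$, where $0<B_1<B_2$.

The *value* of a query is $v(q)=P(q)\,\mathbb E[C(q)]$, and the value of a set is the sum of the values of its members. Let $\mathcal L^\star$ consist of $L$ queries of largest value. Then
$$\mathsf{Regret}(T)=\sum_{t=1}^T\mathbb E\big[v(\mathcal L^\star)-v(\mathcal L_t)\big].$$

### 2.2 Caching with limited ghost entries

A policy has $L$ cache slots and $g$ ghost slots, all initially empty. A ghost slot holds a query without its response. A query in a cache slot is *resident*, a query in a ghost slot is a *ghost*, and both are *tracked*.

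In round $t$ the policy learns which slot, if any, holds $q_t$. Unless $q_t$ is resident, it also pays and observes the cost. It may then store $q_t$ in either kind of slot, turn residents into ghosts, and forget tracked queries. As in the original model, $\mathcal L_{t+1}\subseteq\mathcal L_t\cup\{q_t\}$.

The *view* is the sequence of slot matches and observed costs. Decisions may depend arbitrarily on the whole view, on a random seed, and on $L,g,T,B_1,B_2$. The only restriction is that queries are accessed through equality tests against the slots. This excludes policies that hash or read the prompt. Some such restriction is needed, since unlimited memory could otherwise store the whole table.

Let $\mathsf R_g(L,T)$ be the infimum over policies of the worst-case regret over all $\mathcal Q$, $P$ and cost distributions. A *spell* of a query begins when it is requested while untracked. The spell ends when the query is next untracked, which may be at the end of the same round. Throughout, $T\ge2$, logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line.

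The cost $C(q)$ may be that of any fixed multiplexer or cascade. Learning a separate model choice for every query is impossible with few slots. To see this, take $m$ equally likely queries and two models, whose costs are $(B_1,B_2)$ on half of the queries and $(B_2,B_1)$ on the rest. The model chosen for an untracked request is wrong for at least $m/2-L-g$ untracked queries. Relative to the best cache and multiplexer, each round then loses at least $(B_2-B_1)(1/2-(L+g)/m)$. We therefore keep the multiplexer fixed.

## 3 Optimal Caching with Ghost Entries

### 3.1 Upper bound

Divide all costs by $B_2$ and let $\ell=3\log T$. For a tracked query $q$, let $n(q)$ be the number of rounds of its current spell that it began as a ghost. Let $z(q)$ be the total cost of its requests in those rounds. Define
$$\underline v(q)=\frac{\big(\sqrt{z(q)}-\sqrt\ell\big)_+^2}{n(q)},\qquad \overline v(q)=\frac{\big(\sqrt{z(q)}+\sqrt\ell\big)^2}{n(q)},$$
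with $\underline v=0$ and $\overline v=\infty$ when $n=0$. The threshold $\theta$ is the current minimum of $\underline v$ over the cache slots, where an empty slot counts as $0$. Epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$, and in it we set $\varepsilon_t=23\ell/\sqrt{g2^k}$.

**Algorithm 1 (LEC with a ghost list).** In each round $t$:

1. Serve $q_t$. Increase $n(q)$ by one for every ghost $q$. If $q_t$ is a ghost, add its cost to $z(q_t)$.
2. If $q_t$ is a ghost and $\underline v(q_t)>\theta$, exchange it with the contents of a cache slot that attains $\theta$. Records move with their queries.
3. If $q_t$ is untracked and a ghost slot is free, store it there with $n=z=0$.
4. Forget every ghost $q$ with $\overline v(q)\le\theta+\varepsilon_t$.

**Theorem 1.** *For $1\le g\le L$, Algorithm 1 satisfies, on every instance,*
$$\mathsf{Regret}(T)\le CB_2\,L\sqrt{T/g}\,\log T.$$

Appendix A gives the proof. The algorithm stores $O(L)$ numbers, and its guarantee depends on neither $|\mathcal Q|$ nor $1/B_1$.

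### 3.2 Lower bound

**Theorem 2.** *Let $g\ge0$ and $\bar g=\min(g+1,L)$. There is an instance with $33L$ equally likely queries on which every policy with $g$ ghost entries has*
$$\mathsf{Regret}(T)\ge\frac{B_2-B_1}{264}\min\Big(T,\;L\sqrt{T/\bar g}\Big).$$

Appendix B gives the proof. The case $\bar g=L$ is a standard change of measure. For smaller $g$, one cannot simply count the cost samples of tracked queries, because a policy may briefly store every query that arrives. We show instead that evidence about a query is spread over all untracked queries as soon as that query is forgotten.

## 4 Optimal Caching without Ghost Entries

### 4.1 Upper bound

Without ghost entries, each spell contains exactly one cost sample. Sublinear regret is still possible by subtraction. Divide costs by $B_2$, and set $\ell=3\log T$, $n=\lceil T^{2/3}\ell^{-1/3}\rceil$ and $\varepsilon=\sqrt{2\ell/n}$.

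**Algorithm 2 (LEC by subtraction).** Set $\theta=0$. In trial $k=1,2,\dots$:

1. Leave the cache unchanged for $n$ rounds. Let $a$ be the average cost per round.
2. Call the next request the *candidate*. Admit it if it is not resident.
3. Leave the cache unchanged for $n$ rounds. Let $b$ be the average cost per round. If the candidate was admitted, give it the estimate $\hat v=(a-b)_+$.
4. If the cache is full, let $q^\circ$ be a resident of least estimate and set $\theta\leftarrow\max(\theta,\hat v(q^\circ))$. Then freeze the cache for all remaining rounds if $k\theta\ge\ell$ and $\hat v(q^\circ)\ge\theta-2\varepsilon$, and evict $q^\circ$ otherwise.

**Theorem 3.** *Algorithm 2 uses no ghost entries and satisfies, on every instance,*
$$\mathsf{Regret}(T)\le CB_2\,L\,(T\log T)^{2/3}.$$

Appendix C gives the proof.

### 4.2 Lower bound

Algorithm 2 tests one candidate at a time. Our main lower bound shows that, for long horizons, no more elaborate policy gains more than logarithmic factors in the worst case.

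**Theorem 4.** *(a) For all $L$ and $T$,*
$$\mathsf R_0(L,T)\ge c(B_2-B_1)\min\Big(T,\;\frac{L^{3/2}\sqrt T}{\log T}\Big).$$
*(b) If $T\ge L^{30}$, then*
$$\mathsf R_0(L,T)\ge c(B_2-B_1)\,L\Big(\frac{T}{\log T}\Big)^{2/3}.$$

Appendix D gives the proof. The instance for (b) has about $T^{1/3}$ queries, of which $L$ are expensive and the rest are either medium or cheap. Subtraction cannot tell an expensive and a cheap query, admitted at about the same time, from two medium queries. This is what defeats group testing.

All our hard instances have uniform frequencies and are fixed before the policy, so the bounds hold even if the policy knows the instance. If the costs were replaced by their means, such a policy would have regret at most $B_2L$ with no ghost entries, by admitting only queries of the highest cost. The difficulty comes from costs that are random and are hidden by hits.

Zhu et al. (2023) mention GDSF and LEC together, but their theorems concern the rule with a full table. Theorems 1 and 4 show that the distinction matters. No choice of priority function, aging rule or admission rule gives a policy without ghost entries regret $\tilde O(\sqrt T)$ uniformly over $\mathcal Q$. One ghost entry suffices for it.

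## 5 Conclusions

We have determined how much a cache must remember about uncached queries in order to learn random costs. A ghost list as long as the cache can replace the full table. Shorter lists raise the regret by a factor of about $\sqrt{L/g}$, and an empty list changes the exponent of $T$. Several questions remain.

- For $g=0$ and $L^3\le T<L^{30}$, our bounds leave a gap between $L^{3/2}\sqrt T$ and $LT^{2/3}$. We have not optimized the exponent $30$.
- The logarithmic factors are not tight.
- Policies that use sketches or learned predictors lie outside our model. Their analysis would require a bound on memory in bits.

## References

A. Agarwal, S. Khanna, and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.

S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

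H. Bahn. Web cache management based on the expected cost of web objects. *Information and Software Technology*, 47(9):609–621, 2005.

R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits on the regret of online network-caching. *SIGMETRICS*, 2020.

A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland. Learning to cache and caching to learn: Regret analysis of caching algorithms. *IEEE/ACM Transactions on Networking*, 30(1):18–31, 2021.

L. Cherkasova. Improving WWW proxies performance with Greedy-Dual-Size-Frequency caching policy. Technical Report HPL-98-69 (R.1), HP Laboratories, 1998.

T. Johnson and D. Shasha. 2Q: A low overhead high performance buffer management replacement algorithm. *VLDB*, 1994.

X. Liu, X. Dai, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Offline learning for combinatorial multi-armed bandits. *ICML*, 2025a.

X. Liu, B. Atalar, X. Dai, J. Zuo, S. Wang, J. C. S. Lui, W. Chen, and C. Joe-Wong. Semantic caching for low-cost LLM serving: From offline learning to online adaptation. arXiv:2508.07675, 2025b.

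A. Maiti, V. Patil, and A. Khan. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. *NeurIPS*, 2021.

N. Megiddo and D. S. Modha. ARC: A self-tuning, low overhead replacement cache. *FAST*, 2003.

V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. arXiv:2306.02003, 2023.

# Appendix

In the upper bounds we scale costs so that $B_2=1$. Then $v(q)\le P(q)$ and each round contributes at most $1$ to the regret. We may also assume $L\le T$, since both bounds are trivial otherwise.

In the lower bounds every cost is $B_1$ or $B_2$, which we encode as a *sign* $y=-1$ or $y=+1$. The instances do not depend on the policy, so we fix its seed and take it to be deterministic.

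## A Proof of Theorem 1

Call a round *open* if a ghost slot is free when it begins. Define two events.

- $E_1$: in every spell, and for every $n\ge1$ that its counter reaches, $|\sqrt{z/n}-\sqrt v|\le\sqrt{\ell/n}$.
- $E_2$: for every $q\in\mathcal L^\star$ and every epoch with at least $\ell/P(q)$ open rounds, $q$ is requested in one of those rounds.

Whether a query is a ghost is decided before the round begins. So the increments of $z$ along a spell are i.i.d., lie in $[0,1]$, and have mean $v$. Apply the relative-entropy form of Hoeffding's inequality, together with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Each of the at most $T^2$ conditions in $E_1$ then fails with probability at most $2e^{-\ell}$. Each of the at most $T^2$ conditions in $E_2$ fails with probability at most $e^{-\ell}$. The failures contribute at most $3$ to the regret, and we assume $E_1\cap E_2$ from now on.

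By $E_1$, every tracked query satisfies $\underline v\le v\le\overline v$ and
$$v-\underline v\le4\sqrt{\frac{v\ell}{\max(n,1)}},\qquad \overline v-\underline v\le4\sqrt{\frac{v\ell}{n}}+\frac{4\ell}{n}.\tag{1}$$
We record three consequences.

1. The threshold $\theta$ never decreases, and after step 2 every ghost has $\underline v\le\theta$. Indeed, records of residents do not change, and $\underline v$ of a ghost can increase only when that ghost is requested.
2. A query forgotten in step 4 of round $t$ has $v\le\theta+\varepsilon_t$.
3. In an epoch with parameter $\varepsilon\le1$, a spell of a query of value $v$ is a ghost in at most $65\ell(v+\varepsilon)/\varepsilon^2$ rounds. Indeed, a ghost that survived step 4 of the previous round has $\overline v-\underline v>\varepsilon$. By (1), this forces $n<64\ell(v+\varepsilon)/\varepsilon^2$.

**Lemma 1.** *Let epoch $k$ be complete, with parameter $\varepsilon\le1/L$ and final threshold $\theta$. Every $q\in\mathcal L^\star$ with $v(q)>\theta+\varepsilon$ is tracked at the end of the epoch.*

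*Proof.* Suppose $q$ is not. By fact 2, $q$ was untracked throughout the epoch. By $E_2$, the number $N$ of open rounds satisfies $N<\ell/v(q)<\ell/\varepsilon$.

Count the pairs consisting of a round of the epoch and a ghost in that round. There are at least $g(2^k-N)$ such pairs.

At most $2L$ distinct queries are tracked at the start of the epoch, and their total value is at most $1$. The same holds at the end. By fact 3, these spells account for at most $130\ell(1+2L\varepsilon)/\varepsilon^2\le390\ell/\varepsilon^2$ pairs.

Every other spell that contributes was stored in an open round and forgotten within the epoch. Its value is less than $v(q)$, so it accounts for at most $130\ell v(q)/\varepsilon^2$ pairs. Using $g\le1/\varepsilon$, we get
$$g2^k\le gN+\frac{390\ell}{\varepsilon^2}+\frac{130\ell Nv(q)}{\varepsilon^2}\le\frac{521\ell^2}{\varepsilon^2}=\frac{521}{529}\,g2^k,$$
a contradiction. $\square$

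Consider a round $t$ of an epoch $k\ge1$. Let $\theta_t$ be the threshold when the round begins, and let $\varepsilon'=\sqrt2\,\varepsilon_t$ be the parameter of the previous epoch. If $L\varepsilon'>1$, the round contributes at most $L\varepsilon'$. Assume therefore that $L\varepsilon'\le1$.

Every resident has value at least $\theta_t$, and $\theta_t=0$ unless the cache is full. Hence
$$v(\mathcal L^\star)-v(\mathcal L_t)\le\sum_{q\in\mathcal L^\star\setminus\mathcal L_t}\big(v(q)-\theta_t\big).$$
Suppose the term of $q$ exceeds $\varepsilon'$. By Lemma 1 and fact 2, $q$ is then a ghost, in the spell that was running when epoch $k$ began. By fact 1 and (1), its term is at most $4\sqrt{v(q)\ell/\max(n(q),1)}$.

The counter $n(q)$ takes a different value in each such round. So these terms sum to at most $12\sqrt{v(q)\ell2^k}$ over the epoch. Since $\sum_{q\in\mathcal L^\star}\sqrt{v(q)}\le\sqrt L$ and $g\le L$,
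$$\mathsf{Regret}(T)\le4+\sqrt2L\sum_{t\le T}\varepsilon_t+12\sum_{k:\,2^k\le T}\sqrt{L\ell2^k}\le CL\ell\sqrt{T/g}.\qquad\blacksquare$$

## B Proof of Theorem 2

Let $m=33L$ and $\Delta=\min(1/2,\,L/\sqrt{\bar gT})$, and let $P$ be uniform on $\{1,\dots,m\}$. Queries $1,\dots,L$ have mean sign $\Delta$, and the others have mean sign $0$. We will show that
$$\mathbb P(1\in\mathcal L_{t+1})\le1/2\qquad\text{for }0\le t<T.\tag{2}$$
By symmetry, the same then holds for queries $2,\dots,L$. Each of these $L$ queries that is absent adds at least $(B_2-B_1)\Delta/(2m)$ to the regret of a round. So the regret is at least $(B_2-B_1)\Delta T/132$, which proves the theorem.

Let $\mathbb P_0$ be the law under which query $1$ has mean sign $0$ instead. Put $\mathcal O=\{1\}\cup\{L+1,\dots,m\}$ and $m'=|\mathcal O|>32L$. The law $\mathbb P_0$ is invariant under permutations of $\mathcal O$.

**The case $\bar g=L$.** By symmetry, $\mathbb P_0(1\in\mathcal L_{t+1})\le L/m'\le1/32$. Also $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\Delta^2/m\le1/33$. Pinsker's inequality gives (2).

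**The case $\bar g=g+1<L$.** The *ratio* of a spell is the product of $1+\Delta y$ over its misses so far. Say that $q\in\mathcal O$ is *flagged* once the ratio of one of its spells has exceeded $2$. Define
$$V_t(q)=\mathbb 1(q\text{ is not flagged by the end of round }t)\prod_{u\le t:\ q_u=q\notin\mathcal L_u}(1+\Delta y_u).$$
Thus $V_t(1)$ is the likelihood ratio $d\mathbb P/d\mathbb P_0$ for the first $t$ rounds, restricted to the event that query $1$ is not flagged.

**Lemma 2.** *The number $F$ of spells in $\mathcal O$ whose ratio ever exceeds $2$ satisfies $\mathbb E_0F\le16\Delta^2gT/m$.*

*Proof.* Stop each ratio when it exceeds $2$ or its spell ends. Consider the sum of $\varphi(r)=(r-3/2)_+^2$ over all these ratios. The first miss of a spell leaves $\varphi=0$. Every later miss is a request for a ghost, and a round contains such a request with probability at most $g/m$.

Since $\varphi(r+d)\le\varphi(r)+\varphi'(r)d+d^2$, each such miss raises the expected sum by at most $4\Delta^2$. Each spell counted by $F$ contributes at least $1/4$ to the final sum. $\square$

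Let $H_t$ consist of the view through round $t$ and the identities of the requests outside $\mathcal O$. We use two properties of $\mathbb P_0$.

- The law of the next step of $H$, given the whole past, depends only on $H$. So the conditional expectation of a quantity determined by round $s$ is the same given $H_t$, for any $t\ge s$, as given $H_s$.
- A query that begins a spell in $\mathcal O$ is uniform among the untracked members of $\mathcal O$, independently of its sign.

Let $Z_t$ be the average of $V_t$ over $\mathcal O$, and $U_t$ its average over the members of $\mathcal O$ that are untracked after round $t$, both taken in $\mathbb P_0$-expectation given $H_t$. By symmetry, $Z_t=\mathbb E_0[V_t(1)\mid H_t]$. At least half of $\mathcal O$ is untracked, so $U_t\le2Z_t$.

Suppose a spell of a query $q\in\mathcal O$ begins in round $s$. During that spell, $V_t(q)$ equals $V_{s-1}(q)$ times a factor in $[0,2]$ that the view determines. Moreover, by the two properties above,
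$$\mathbb E_0[V_{s-1}(q_s)\mid H_t]=U_{s-1}\qquad(t\ge s).\tag{3}$$

Put $W_u=\mathbb E_0[V_{u-1}(q_u)\mid H_u]$ if round $u$ is a miss in $\mathcal O$, and $W_u=0$ otherwise. By (3), $W_u$ does not depend on $y_u$, and $W_u\le2\max_{s<u}U_s$. Therefore
$$M_t=\frac{\Delta}{m'}\sum_{u\le t}W_uy_u$$
is a $\mathbb P_0$-martingale. On a miss in $\mathcal O$ we have $V_u(q_u)\le V_{u-1}(q_u)(1+\Delta y_u)$, so $Z_t\le1+M_t$.

Let $\sigma$ be the first round with $M_\sigma>1$. Before $\sigma$ we have $Z\le2$ and $U\le4$. Hence $W_u\le8$ for $u\le\sigma$, and $Z_\sigma\le3$. Chebyshev's inequality for the stopped martingale gives $\mathbb P_0(\sigma\le t)\le64\Delta^2T/m'^2$.

The event in (2) is contained in the union of the following three events.

1. *Query $1$ is flagged by round $\min(\sigma,t)$.* Change measure at the round $u$ in which this happens, and average over $\mathcal O$. Each spell counted by $F$ contributes at most $W_u(1+\Delta)/m'\le12/m'$. By Lemma 2, the probability is at most $192\Delta^2gT/m'^2$.
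2. *We have $\sigma\le t$, and query $1$ is not flagged by round $\sigma$.* The probability is $\mathbb E_0[Z_\sigma\mathbb 1(\sigma\le t)]\le192\Delta^2T/m'^2$.
3. *We have $\sigma>t$, and query $1$ is unflagged and belongs to $\mathcal L_{t+1}$.* By symmetry and (3), the probability is
$$\frac1{m'}\,\mathbb E_0\Big[\mathbb 1(\sigma>t)\sum_{q\in\mathcal O\cap\mathcal L_{t+1}}V_t(q)\Big]\le\frac{8L}{m'}.$$

Since $\Delta^2(g+1)T\le L^2$, the three probabilities sum to at most $192/1024+1/4<1/2$. $\blacksquare$

## C Proof of Theorem 3

Extend the request sequence so that the last trial is complete. Define two events.

- $E_1$: every estimate is within $\varepsilon$ of the value of its query.
- $E_2$: every $q\in\mathcal L^\star$ is the candidate at least once in any $\lceil\ell/P(q)\rceil$ consecutive trials.

The expected cost per round with cache $\mathcal L$ is $v(\mathcal Q)-v(\mathcal L)$. By Hoeffding's inequality, each average $a$ or $b$ is within $\varepsilon/2$ of this quantity except with probability $2e^{-\ell}$. The candidates occur at fixed times and are i.i.d. with law $P$. A union bound shows that $E_1\cap E_2$ fails with probability $O(1/T)$. We assume from now on that it holds.

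We record three facts.

1. After the first eviction, every trial begins with $L-1$ residents, all with estimates at least $\theta$.
2. Every evicted query has value at most $\theta+\varepsilon$.
3. Every member of $\mathcal L^\star$ has value at least $\theta-\varepsilon$. Indeed, a positive $\theta$ was at some time the least estimate of $L$ distinct queries.

**Before the cache is frozen.** Let $\mathcal K$ and $\theta_{k-1}$ be the cache and threshold when trial $k$ begins. Call $q\in\mathcal L^\star$ *unseen* if it was not the candidate in an earlier trial. Each round of trial $k$ contributes at most
$$v(\mathcal L^\star)-v(\mathcal K)\le\sum_{q\text{ unseen}}v(q)+(\theta_{k-1}-\varepsilon)_++2L\varepsilon.\tag{4}$$
Before the first eviction, this holds because all of $\mathcal L^\star\setminus\mathcal K$ is unseen. Afterwards it follows from facts 1 and 2, since $|\mathcal K\setminus\mathcal L^\star|=|\mathcal L^\star\setminus\mathcal K|-1$.

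By $E_2$ and $v(q)\lceil\ell/P(q)\rceil\le\ell+1$, the first term of (4) sums to at most $L(\ell+1)$ over all trials.

For the second term, let $k_0$ be the last trial with $(k_0-1)\theta_{k_0-1}<\ell$. The trials up to $k_0$ contribute at most $k_0\theta_{k_0-1}\le\ell+1$. A later trial that does not freeze the cache changes neither $\theta$ nor $\mathcal K$, because any query it evicts has estimate below $\theta-2\varepsilon$ and so is the candidate.

Fix $q\in\mathcal L^\star\setminus\mathcal K$ for this unchanging $\mathcal K$. By fact 3, the cache is frozen as soon as $q$ is the candidate. So the later trials contribute at most $v(q)\lceil\ell/P(q)\rceil\le\ell+1$. (If $P(q)=0$, fact 3 shows that they contribute nothing.)

**After the cache is frozen in trial $k$.** Every resident has value at least $\theta-3\varepsilon$. A nonresident $q\in\mathcal L^\star$ was either evicted or never a candidate. In the second case, $E_2$ gives $v(q)\le P(q)<\ell/k\le\theta$. In both cases $v(q)\le\theta+\varepsilon$, so each round contributes at most $4L\varepsilon$.

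Each trial has $2n+1$ rounds, and therefore
$$\mathsf{Regret}(T)\le(2n+1)(L+2)(\ell+1)+4L\varepsilon T+C\le CL(T\log T)^{2/3}.\qquad\blacksquare$$

## D Proof of Theorem 4

Both instances have $m$ equally likely queries, where $m$ is even, at least $32L$, and larger than a universal constant. Each query has a *type* $x\in\{-1,0,1\}$ and mean sign $x/2$. The values of adjacent types differ by $(B_2-B_1)/(4m)$.

We name a spell by the round $s$ in which it begins. Let $I_t(s)$ indicate that spell $s$ is resident when round $t$ begins, and let $n_t=|\mathcal L_t|$. Both are functions of the view before round $t$. Set
$$K=12e^2,\quad\alpha=\frac1{4eK},\quad j=\lceil10\log m\rceil,\quad J=\lceil j/\alpha\rceil,\quad w=\Big\lfloor\frac{m^2}{10^5\log m}\Big\rfloor.$$
A *window* is a fixed interval of at most $w$ rounds.

We first study processes in which the residents influence the future only through one sum. Part (a) concerns exactly such a process, and part (b) will be reduced to one.

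### D.1 Weighing processes

In round $t$ of a *weighing process*, each occupied slot is hit with probability $1/m$. Otherwise there is a miss, which carries a sign $y_t$ and a *mark* $\xi_t\in\{-1,0\}$. The policy does not see the mark. The pair $(y,\xi)$ occurs with probability $p(y,\xi\mid n_t,S_t)$, where
$$S_t=a_t+\sum_s\xi_sI_t(s)$$
and the *offset* $a_t$ is a function of the earlier view.

We require that $p$ be affine in $S$, sum to $1-n/m$ over $(y,\xi)$, and satisfy
$$p\ge1/12,\qquad|\partial_Sp|\le1/m\qquad\text{whenever }n,|S|\le m/8.\tag{5}$$
Every value of $S$ used below has $|S|\le2L+1+2j\le m/8$. A *trajectory* consists of the view and the marks. Changing marks leaves the view, and hence every $I_t(s)$, unchanged.

Let $\gamma_t=\partial_S\log p(y_t,\xi_t\mid n_t,S_t)$ on a miss, and $\gamma_t=0$ on a hit. These are martingale differences bounded by $12/m$. Call a window *regular* if $|\sum\gamma_t|\le1$ over each of its subintervals. By the maximal form of Azuma's inequality, a window is irregular with probability at most $2\exp(-m^2/(1152w))\le m^{-10}$.

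**Lemma 3.** *Consider the product of the transition probabilities over a regular window, and let $i\le j$. Replace the arguments $S_t$ by $S_t+d_t$, where $d$ is a signed sum of at most $i$ indicators of subintervals. Also change the outcome $\xi_t$ in at most $i$ factors. The new product is at least $K^{-i}$ times the old one.*

*Proof.* Since $p$ is affine in $S$, the first change multiplies the product by
$$\prod_t(1+d_t\gamma_t)\ge\exp\Big(\sum_td_t\gamma_t-\sum_td_t^2\gamma_t^2\Big)\ge\exp\Big(-i-\frac{144i^2w}{m^2}\Big)\ge e^{-2i}.$$
By (5), each changed outcome loses a further factor of at most $12$. $\square$

A *cluster* of a window is a pair $(\rho,\Gamma)$ with the following properties.

- The time $\rho$ is a bounded stopping time of the view, no earlier than the last round of the window.
- The set $\Gamma$ consists of spells begun in the window, and is determined by the view through round $\rho$.
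- We have $I_t(s)=1$ whenever $s\in\Gamma$ and $s<t\le\rho$.

The next lemma says that a policy cannot remove almost all marks $-1$ from a large cluster, however long it observes.

**Lemma 4.** *For any cluster, the probability that $|\Gamma|\ge J$ and fewer than $\alpha|\Gamma|$ members of $\Gamma$ have mark $-1$ is at most $2m^{-10}$.*

*Proof.* Define an auxiliary weighing process by adding $j$ to the offset in every round after the window.

Take a trajectory, stopped at $\rho$, that lies in the event and for which the window is regular. Suppose $i<\alpha|\Gamma|$ members of $\Gamma$ have mark $-1$. Choose any $j$ of the other members and change their marks to $-1$.

Evaluate the new trajectory under the auxiliary process. Before the window, and after it up to round $\rho$, all transition probabilities are unchanged. Inside the window, $S$ changes by $j$ interval indicators. By Lemma 3, the new probability is at least $K^{-j}$ times the old one.

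Each original trajectory has $\binom{|\Gamma|-i}{j}$ images, and each image has at most $\binom{i+j}{j}$ preimages. Since $j\le\alpha|\Gamma|$,
$$\binom{i+j}{j}\Big/\binom{|\Gamma|-i}{j}\le\Big(\frac{2\alpha}{1-\alpha}\Big)^j\le(4\alpha)^j.$$
The auxiliary probabilities of all stopped trajectories sum to $1$. So the original trajectories have total probability at most $(4\alpha K)^j=e^{-j}\le m^{-10}$. An irregular window adds at most $m^{-10}$. $\square$

A *block* is a fixed interval of at most $Lw$ rounds. A spell begun in a block *survives* if it is resident just after the block. The next lemma bounds how well a policy can retain a spell that secretly carries one extra unit.

**Lemma 5.** *Let $\mathbb W$ be a weighing process on a block, and let $\mathbb W^s$ be the process whose offset is larger by $I_t(s)$. Then*
$$\sum_s\mathbb W^s(s\text{ survives})\le CL\log m.$$

*Proof.* Split the block into at most $L$ windows. For each window, define a cluster from the spells begun in it, as follows.

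- If fewer than $J$ of them are resident just after the window, let $\Gamma$ be those spells, and let $\rho$ be the last round of the window.
- If at least $J$ of them survive, let $\Gamma$ be the survivors, and let $\rho$ be the last round of the block.
- Otherwise, let $\rho$ be the round at whose end their number first falls below $J$ after the window. Let $\Gamma$ be the remaining spells, completed to size $J$ by the earliest begun of those evicted in round $\rho$.

In each case $\Gamma$ contains all survivors from the window. The sizes of all these clusters sum to at most $L+LJ$.

Fix $s$, and let $(\rho,\Gamma)$ be the cluster of its window. If $|\Gamma|<J$, then $\rho$ ends the window. Passing from $\mathbb W^s$ to $\mathbb W$ then subtracts one interval indicator from $S$, and Lemma 3 gives
$$\mathbb W^s(s\in\Gamma,\ |\Gamma|<J)\le m^{-10}+K\,\mathbb W(s\in\Gamma).$$

For larger clusters, apply Lemma 4 to $\mathbb W^s$ to get
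$$\mathbb W^s(s\in\Gamma,\ |\Gamma|\ge J)\le3m^{-10}+\frac1\alpha\sum_b\mathbb E_{\mathbb W^s}\bigg[\frac{\mathbb 1(s,b\in\Gamma,\ \xi_b=-1,\ \text{the window is regular})}{|\Gamma|}\bigg].$$
In the term of $b$, change $\xi_b$ to $0$ and evaluate the stopped trajectory under $\mathbb W$. This moves the extra unit from $s$ to $b$, and changes $S_t$ by $I_t(b)-I_t(s)$. Up to round $\rho$, that change is a signed indicator of the interval between $s$ and $b$, which lies inside the window.

The map is injective for fixed $b$. By Lemma 3, the term is at most $K\,\mathbb E_{\mathbb W}[\mathbb 1(s,b\in\Gamma)/|\Gamma|]$. Summing over $b$ gives $K\,\mathbb W(s\in\Gamma)$.

Thus $\mathbb W^s(s\text{ survives})\le4m^{-10}+C\,\mathbb W(s\in\Gamma)$. Summing over $s$ gives at most $4Lwm^{-10}+C(L+LJ)\le CL\log m$. $\square$

### D.2 Proof of part (a)

Let $m=2\lceil A\max(L,\sqrt{T/L}\,\log T)\rceil$, where $A$ is a large constant. Let $A'$ be a constant that is large in terms of $A$. If $L>T$ or $L<A'\log T$, the claim follows from Theorem 2 with $g=0$.

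Otherwise $m\le4AT$. The choice of $A$ gives $JT/w\le CT\log^2m/m^2\le\alpha L/4$, and the choice of $A'$ gives $J\le\alpha L/4$. Hence $N=\lceil T/w\rceil$ satisfies $NJ\le\alpha L/2$.

Take $m/2$ queries of type $-1$ and $m/2$ of type $0$, and let the marks be the types. This is a weighing process with zero offset and
$$p(y,-1\mid n,S)=\frac{(m/2+S)(1-y/2)}{2m},\qquad p(y,0\mid n,S)=\frac{m/2-n-S}{2m},$$
which satisfy (5).

Fix $t\le T$, and split the earlier rounds into at most $N$ windows. For each window, the spells begun in it and resident in round $t$ form a cluster with $\rho=t-1$. Apply Lemma 4 to all these clusters. With probability at least $1-2Nm^{-10}\ge1/2$, the number of residents of type $0$ is at most
$$(1-\alpha)L+NJ\le(1-\alpha/2)L.$$
The optimal cache consists of $L$ queries of type $0$. The regret is therefore at least $c(B_2-B_1)TL/m$, which proves (a).

### D.3 Proof of part (b)

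Let $m=2\lceil A(T\log^2T)^{1/3}\rceil$, where $A$ is a large constant. Since $T\ge L^{30}$, we have $m\ge32L^{10}$. Take $L$ queries of type $1$, $m/2-L$ of type $0$, and $m/2$ of type $-1$.

**Lemma 6.** *Given any history before a block, the expected number of spells of type $1$ that begin in the block and survive it is at most $CL^2\log m/m$.*

The constant here does not depend on $A$, and the lemma implies (b) as follows. Fix $t\le T$, and split the earlier rounds into at most $T/(Lw)+1$ blocks. Each resident in round $t$ survived the block in which its spell began. So the expected number of residents of type $1$ is at most
$$CL\Big(\frac{T\log^2m}{m^3}+\frac{L\log m}{m}\Big)\le\frac L2$$
when $A$ is large. The regret is then at least $(B_2-B_1)TL/(8m)$, as required.

*Proof of Lemma 6.* We condition throughout on the history before the block.

**Step 1: marks.** Suppose there are $n$ residents, whose types sum to $S$. A miss with sign $y$ then has probability
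$$f(y\mid n,S)=\frac{m-n+y\,(L-m/2-S)/2}{2m}.$$
For $n,|S|\le m/8$ we have $f\ge9/32$ and $|\partial_S\log f|\le1/m$.

Given such a miss, the probability of type $x$ is proportional to $1+yx/2$ times the number of nonresident queries of that type. This law is within total variation distance $O(L/m)$ of
$$\kappa(\xi\mid y)=\frac{1+y\xi/2}{2-y/2}\ge\frac13,\qquad\xi\in\{-1,0\}.$$

Couple the two laws by their quantiles. We can then generate a miss by drawing its sign, then a mark $\xi$ from $\kappa$, and then its type $x$ given the mark and the past. In this coupling, $|x-\xi|\le1$, and $x=1$ only if $\xi=0$. Given the past, the sign and the mark, $x\ne\xi$ with probability at most $\eta=CL/m$. Call a spell *corrupt* if $x\ne\xi$.

Let $a_t$ be the sum of the types of the resident spells that began before the block, and put $S_t=a_t+\sum_s\xi_sI_t(s)$. Consider three laws for the view, marks and types. They differ only in the sum that is supplied to $f$.

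- The true law $\mathbb P$ uses the sum of the types of the residents.
- The law $\mathbb W$ uses $S_t$.
- The law $\mathbb W^s$ uses $S_t+I_t(s)$.

Under $\mathbb W$ and $\mathbb W^s$, the view and the marks form a weighing process with $p=f\kappa$, and they evolve without reference to the new types. So, under these laws and given the entire trajectory, any one spell is corrupt with probability at most $\eta$. Any two are both corrupt with probability at most $\eta^2$.

**Step 2: change of measure.** Let $\mathbb P'$ be $\mathbb W$ or $\mathbb W^s$, and let $d_t$ be the sum it uses minus the true sum. Fix an interval of rounds in the block, and condition on the past before it. We claim that every event $E$ determined by the end of the interval satisfies
$$\mathbb P\Big(E,\ \sum_td_t^2\le w\Big)\le e\,\mathbb P'(E)+m^{-10},\tag{6}$$
where the sum is over the interval.

Let $\beta_t$ be $\partial_S\log f$ at the true sum on a miss, and $0$ on a hit. Under $\mathbb P$, these are martingale differences bounded by $1/m$. Moreover,
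$$\log\frac{d\mathbb P}{d\mathbb P'}=-\sum_t\log(1+d_t\beta_t)\le-\sum_td_t\beta_t+\frac1{m^2}\sum_td_t^2.$$
When $\sum d_t^2\le w$, the last term is at most $1/2$. The $d_t$ are predictable, so Azuma's inequality gives
$$\mathbb P\Big(-\sum_td_t\beta_t\ge\frac12,\ \sum_td_t^2\le w\Big)\le\exp\Big(-\frac{m^2}{8w}\Big)\le m^{-10}.$$
This proves (6).

**Step 3: pairs of corrupt spells are rare.** Split the block into at most $3L^3$ segments of length at most $w/L^2$. For $\mathbb P'=\mathbb W$ we have $|d_t|\le L$, so the condition in (6) always holds on a segment.

Fix a round $t$ of the block. Let $Y_i$ count the corrupt spells begun in segment $i$ that are resident either in round $t$ or just after that segment. At most $2L$ spells meet this residence condition, and the view identifies them by the end of the segment.

Apply Step 1 under $\mathbb W$, and then apply (6) to the level sets of $Y_i$. Given the past before the segment, we obtain
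$$\mathbb E_{\mathbb P}[Y_i]\le CL\eta,\qquad\mathbb E_{\mathbb P}[Y_i(Y_i-1)]\le CL^2\eta^2.$$
By successive conditioning, $\mathbb E_{\mathbb P}[Y_iY_{i'}]\le CL^2\eta^2$ for $i\ne i'$. So the total $Y^{(t)}=\sum_iY_i$ satisfies
$$\mathbb E_{\mathbb P}\big[Y^{(t)}(Y^{(t)}-1)\big]\le CL^8\eta^2.\tag{7}$$

**Step 4: conclusion.** Let $G_s$ be the event that spell $s$ has type $1$ and survives. Let $D_t^s$ be the number of corrupt residents in round $t$ other than $s$.

On $G_s$ we have $x_s-\xi_s=1$. Hence the discrepancy for $\mathbb P'=\mathbb W^s$ satisfies $|d_t|\le D_t^s$, and so $d_t^2\le LD_t^s$. Apply (6) to the whole block, and use Markov's inequality for the event $\sum d_t^2>w$:
$$\mathbb P(G_s)\le e\,\mathbb W^s(G_s)+m^{-10}+\frac Lw\sum_t\mathbb E_{\mathbb P}\big[\mathbb 1(G_s)D_t^s\big].$$

By Step 1, $\mathbb W^s(G_s)\le\eta\,\mathbb W^s(s\text{ survives})$. A surviving spell is resident just after its own segment, so $\sum_s\mathbb 1(G_s)D_t^s\le Y^{(t)}(Y^{(t)}-1)$. The block has at most $Lw$ rounds. Summing over $s$ and using Lemma 5 and (7), we get
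$$\sum_s\mathbb P(G_s)\le C\eta L\log m+Lwm^{-10}+CL^{10}\eta^2.$$
Since $m\ge L^{10}$, the last two terms are $O(L\eta)$. The sum is thus at most $CL^2\log m/m$. This proves Lemma 6 and completes the proof of Theorem 4. $\blacksquare$
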